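# The Limits of Misperception in Nonlinear Pricing: A Surplus Triangle for Type-Dependent Perceptions of the Marginal Price

Claude

*Autonomous unpublished manuscript*

## Abstract

A monopolist with convex costs sells a bounded quantity to consumers with utility $\theta q+h(q)$. Each consumer raises his consumption from zero until his perceived marginal price, a weighted average of the marginal prices up to his consumption, exceeds his marginal utility. We determine which welfare outcomes such perceptions can generate when the monopolist knows them and designs the price scheme freely.

Suppose that perceptions may depend on the type, put weight at least $1-\rho$ on the true marginal price, and never leave a consumer with negative surplus. Suppose also that marginal prices may be negative. For every $\rho\in(0,1]$, the pairs of profit and consumer surplus that can be approximated form exactly a triangle: consumer surplus is nonnegative, welfare is at most its first-best level, and profit is at least an explicit floor $\Pi_\rho$. The floor runs from the standard monopoly profit at $\rho=0$ to the profit of the best convex scheme at $\rho=1$. In particular, the triangle does not collapse as the bias vanishes.

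We also characterize the outcomes of a single perception shared by all consumers, with no limit on the bias or on losses, when marginal prices are nonnegative, costs are strictly increasing and utility has a satiation point. Any monotone allocation below satiation can then be approximated together with any profit of at least $\Pi_1$.

## Highlights

- With type-dependent, loss-free perceptions and marginal prices of either sign, the approximable pairs of profit and consumer surplus form a triangle.
- In that setting, an arbitrarily small bias can make monopoly pricing almost efficient, and the gain can go to either side.
- No perception hurts the monopolist if and only if some optimal scheme under correct perception is convex.

## 1 Introduction

Households facing a nonlinear tariff often respond to an average of its rates instead of the rate on their last unit. A firm that knows this will redesign its tariff. A regulator then needs to know who gains from the mistake, how much efficiency is lost, and whether a small mistake can be ignored.

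Existing answers fix the perception or the form of the tariff. Martimort and Stole (2020) study consumers who respond to the average price. Murillo Taborda (2021) allows general weights, but solves the model for quadratic schemes in a market with uniform types and quadratic primitives. There the bias barely changes the efficiency cost of monopoly unless it is large. It usually helps the firm, and it sometimes helps both sides.

This paper leaves the scheme unrestricted and asks for the whole set of outcomes as the perception varies. There are three results.

- **Guaranteed profit.** If consumers put weight at least $1-\rho$ on the true marginal price, the monopolist can secure an explicit amount $\Pi_\rho$, and no larger amount holds for all such perceptions.
- **The surplus triangle.** Let perceptions depend on the type, and let marginal prices have either sign. Take any allocation and scheme such that the profit margin increases strictly with quantity, bills stay below utility up to each assigned quantity, and expected profit exceeds $\Pi_\rho$. Then some perception with bias at most $\rho$ makes every nearly optimal scheme approximately reproduce this outcome, and no scheme can give its consumers negative surplus. One aggregate inequality thus replaces all incentive constraints. The triangle follows.
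- **A common perception.** Let all consumers share one perception, of unrestricted bias and possibly loss-making, and let marginal prices be nonnegative. With satiation and strictly increasing costs, the only restrictions on approximable outcomes are monotonicity, satiation and the profit floor.

These results give limits, and we do not claim that the perceptions reaching them are realistic. They are tailored to the market, and the scheme behind the triangle uses a large rebate that is recovered at once. We also do not claim that the monopolist's supremum is attained. Our statements cover all nearly optimal schemes, and hence all optimal ones when these exist.

ORGANIZATION OF THIS PAPER: Section 2 discusses earlier work. Subsection 3.1 gives the model and 3.2 the profit floor. The triangle is in 3.3, and its consequences for firms and consumers are in 3.4. Subsection 3.5 treats common perceptions. Proofs are collected in the appendix.

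## 2 Literature review

Liebman and Zeckhauser (2004) propose that people replace marginal rates by average rates. Ito (2014) finds this behavior in electricity demand, and the weighted-average form of the perceived price used here comes from his paper. Shaffer (2020) finds that different households misread the same tariff in different ways, which motivates letting perceptions vary across consumers.

On the theoretical side, the closest papers are Martimort and Stole (2020) and Murillo Taborda (2021). Both find that the effect of the bias on profit depends on preferences and costs. Farhi and Gabaix (2020) derive optimal tax formulas for given misperceptions. Balzer and Young (2025) study screening when agents misperceive their own type, and Wong (2026) when they fit a misspecified utility function. To our knowledge, the set of outcomes across perceptions of the tariff has not been characterized.

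The form of our main result is borrowed from Bergemann, Brooks and Morris (2015), who obtain a surplus triangle by varying the segmentation of a unit-demand market. Roesler and Szentes (2017) vary the buyer's information instead. When the seller screens, segmentation generally fails to deliver the triangle (Haghpanah and Siegel, 2022; Bergemann, Heumann and Wang, 2026). Our seller screens and offers one scheme to everybody, so the construction is different.

Several other ideas have precedents. The profit floor is a max-min guarantee in the spirit of Carroll (2015), and its continuity uses a small discount, as in Madarász and Prat (2017). Heidhues and Kőszegi (2010) show that slight naivete can change credit contracts discontinuously. Weinstein and Yildiz (2007) show that small perturbations of beliefs can select any rationalizable action. The scheme in Subsection 3.5 combines a free allowance and an overage charge, as in Grubb (2009), with a cross-subsidy like that of Gabaix and Laibson (2006).

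## 3 Model

### 3.1 Model setup

Types lie in $\Theta=[\theta_0,\theta_1]$. Their distribution function $F$ is continuous, and strictly increasing on $\Theta$. Quantities lie in $[0,\bar q]$. Type $\theta$ has payoff $u(q,\theta)-P(q)$, where $u(q,\theta)=\theta q+h(q)$, and serving him costs $C(q)$. The functions $h$ and $C$ are twice continuously differentiable and vanish at zero, $h$ is strictly concave, and $C$ is convex. Write
$$v(q,\theta)=\theta+h'(q),\qquad c=C',\qquad \vartheta=c-h'.$$
The function $\vartheta$ is strictly increasing. We assume $\vartheta(0)<\theta_1\le\vartheta(\bar q)$, so that some trade is efficient and the bound $\bar q$ does not restrict the efficient quantity $q^e(\theta)$. First-best welfare is
$$W^*=\mathbb E[u(q^e,\theta)-C(q^e)]=\int_0^{\bar q}\mathbb E(\theta-\vartheta(s))^+\,ds .$$
Throughout, $L\ge1$ bounds $|v|$, $|c|$ and $|h''|$. We write $x^\pm=\max\{\pm x,0\}$ and $x\wedge y=\min\{x,y\}$, and $\delta_s$ is the unit mass at $s$.

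A *price scheme* is $P(q)=\int_0^qp(s)\,ds$, where the marginal price $p:[0,\bar q)\to\mathbb R$ is bounded and right-continuous. A *perception* $K$ is a family of probability measures $K_{\theta,q}$ on $[0,q]$, Borel in $(\theta,q)$. Type $\theta$ perceives the marginal price
$$\tilde p_\theta(q)=\int_{[0,q]}p(s)\,K_{\theta,q}(ds).$$
The monopolist knows $K$ but does not observe types. The perception is *common* if it does not depend on $\theta$, as in Murillo Taborda (2021), where $K_q$ is the law of $q-\epsilon$. It is *correct* if $K_{\theta,q}=\delta_q$.

Consumers adjust upward from zero, and so consume
$$q_P(\theta)=\inf\{q<\bar q:\tilde p_\theta(q)>v(q,\theta)\},$$
with $q_P(\theta)=\bar q$ if the set is empty. When the two curves cross once, this is the stable steady state used in the earlier papers. The sets $\{q_P<s\}$ are projections of Borel sets, so $q_P$ is measurable for the completed distribution of types. Profit and consumer surplus are
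$$\pi(P)=\mathbb E[P(q_P)-C(q_P)]=\int_0^{\bar q}(p(s)-c(s))\Pr(q_P\ge s)\,ds,\qquad CS(P)=\mathbb E[u(q_P,\theta)-P(q_P)].$$
Let $V(K)=\sup_P\pi(P)$. A scheme is *$\eta$-optimal* if $\pi(P)\ge V(K)-\eta$.

**Definition 3.1.1.** A perception has *bias at most $\rho$* if $K_{\theta,q}(\{q\})\ge1-\rho$ for all $\theta$ and $q$. It is *safe* if $P(q_P(\theta))\le u(q_P(\theta),\theta)$ for every scheme and every type.

**Definition 3.1.2.** A pair $(\pi^*,S^*)$ is *attainable* in a class of perceptions if, for every $\varepsilon>0$, there are $\eta>0$ and a perception $K$ in the class such that $V(K)<\infty$ and every $\eta$-optimal scheme satisfies $|\pi(P)-\pi^*|+|CS(P)-S^*|\le\varepsilon$.

The set of attainable pairs is closed, and it does not depend on how the monopolist breaks ties.

### 3.2 Guaranteed profit with arbitrary perception of the marginal price

If the bias is at most $\rho$, the perceived price at $s$ cannot exceed
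$$p^\rho(s)=(1-\rho)p(s)+\rho\sup_{t\le s}p(t).$$
Following the demand-profile approach of Wilson (1993), define
$$G_\rho(p,s)=\Pr\{p^\rho(t)\le v(t,\theta)\text{ for all }t\le s\},$$
$$J_\rho(p)=\int_0^{\bar q}(p(s)-c(s))^+G_\rho(p,s)\,ds,\qquad \Pi_\rho=\sup_pJ_\rho(p).$$

**Proposition 3.2.1.**

1. *If $K$ has bias at most $\rho$, then $V(K)\ge\Pi_\rho$. Schemes with $p\ge c$ suffice for this bound.*
2. *$\Pi_\rho$ is nonincreasing and Lipschitz in $\rho\in[0,1]$, and $0<\Pi_1\le\Pi_0<W^*$.*
3. *Under correct perception, the maximum profit over convex schemes is $\Pi_1$, and the maximum over all schemes is the standard monopoly profit*
$$\Pi_0=\int_0^{\bar q}\max_{t\in\Theta}\,(t-\vartheta(s))(1-F(t))\,ds .$$

**Proof:** Appendix A.3.2.1. ∎

### 3.3 Welfare under nearly optimal prices

A *plan* is a Borel allocation $q^*:\Theta\to[0,\bar q]$ together with a scheme $P^*$ such that the margin $M=P^*-C$ is strictly increasing and
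$$P^*(s)\le u(s,\theta)\quad\text{for all }\theta\text{ and all }s\le q^*(\theta).\tag{3.3.1}$$
A plan need not be incentive compatible, and $q^*$ need not be monotone.

**Theorem 3.3.1.** *Let $0<\rho\le1$, and let $(q^*,P^*)$ be a plan with profit $\pi^*=\mathbb E M(q^*)>\Pi_\rho$. For every $\varepsilon>0$ there are $\eta>0$ and a safe, type-dependent perception with bias at most $\rho$ under which every $\eta$-optimal scheme satisfies*
$$\mathbb E|q_P-q^*|+\mathbb E|P(q_P)-P^*(q^*)|\le\varepsilon .$$
*Under one of these schemes, each type's perceived price is strictly below his marginal utility at quantities below his consumption, and strictly above it at larger quantities.*

**Proof:** Appendix A.3.3.1. ∎

By the last statement, consumption under that scheme depends neither on the starting point of the adjustment nor on tie-breaking.

The idea is as follows. The intended scheme pays a large rebate and recovers it within a very short initial range. Tiny weights on these extreme prices are enough to move later perceived prices by a finite amount. We choose the weights so that each type is just willing to buy his planned units and refuses any more.

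Any other scheme is $\lambda$ times the intended one plus a remainder, where $\lambda$ measures the size of its rebate. If $\lambda<1$, its profit is essentially at most $\lambda\pi^*+(1-\lambda)\Pi_\rho$. If $\lambda>1$, the firm collects an extra $\lambda-1$ times the planned bill, but must hand back $\lambda-1$ times the consumer's utility. By (3.3.1) this does not pay.

**Theorem 3.3.2 (surplus triangle).** *Let $0<\rho\le1$. The pairs attainable with safe, possibly type-dependent perceptions of bias at most $\rho$ are exactly those in*
$$\mathcal T_\rho=\{(\pi,S):\ \pi\ge\Pi_\rho,\quad S\ge0,\quad \pi+S\le W^*\}.$$

**Proof:** Appendix A.3.3.2. ∎

As $\rho\downarrow0$, these sets decrease to the triangle $\mathcal T_0$ with floor $\Pi_0$, which has nonempty interior. So knowing that a safe perception is almost correct tells a regulator that profit is at least about $\Pi_0$, and nothing further about aggregate welfare or its division.

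### 3.4 Gains from the bias for the consumers and the monopolist

**Corollary 3.4.1.** *Allow type-dependent perceptions, and let $0<\rho\le1$.*

1. *Among safe perceptions with bias at most $\rho$, the infimum of $V$ is $\Pi_\rho$ and its supremum is $W^*$. The largest attainable consumer surplus is $W^*-\Pi_\rho$, and it comes with first-best welfare.*
2. *Some attainable pair in this class has first-best welfare, and gives both more profit and more consumer surplus than a given optimal scheme under correct perception.*
3. *$V(K)\ge\Pi_0$ holds for all perceptions, of any bias, if and only if some optimal scheme under correct perception is convex.*

**Proof:** Appendix A.3.4.1. ∎

Consider the market of Murillo Taborda (2021), with uniform types, $h(q)=h_1q-h_2q^2/2$ and $C(q)=c_1q+c_2q^2/2$. Assume $h_2>0$ and $\theta_0+h_1\le c_1$. Under correct perception, the optimal marginal price on the units sold is $(v(s,\theta_1)+c(s))/2$. Integration and Theorem 3.3.2 give the following shares of $W^*$.

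| | Correct perception | Attainable for every $\rho>0$ with safe perceptions |
|---|---|---|
| Profit | $1/2$ | any value in $[1/2,1]$ |
| Consumer surplus | $1/4$ | any value in $[0,1/2]$ |
| Efficiency cost | $1/4$ | any value in $[0,1/2]$ |

An arbitrarily small bias can therefore nearly remove the efficiency cost, or nearly double it. The small effect found for quadratic schemes and common perceptions does not survive when both restrictions are lifted.

The optimal marginal price has slope $(c_2-h_2)/2$, so part 3 says that no perception hurts the firm exactly when $c_2\ge h_2$. This threshold, which Murillo Taborda obtains for quadratic schemes, does survive.

### 3.5 Consumption and profit under a common perception

We now remove both type dependence and negative marginal prices. Without negative prices, a small bias cannot raise profit much. Indeed, if $p\ge0$ and the bias is at most $\rho<1$, every unit sold satisfies $(1-\rho)p\le v$, so
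$$\pi(P)\le J_0((1-\rho)p)+\frac{\rho L\bar q}{1-\rho}\le\Pi_0+\frac{\rho L\bar q}{1-\rho}.$$
We therefore leave the bias unrestricted, and we no longer require safety.

Let $\mathcal Q$ be the set of nondecreasing allocations $q^*$ that stop at or before satiation, meaning that $v(s,\theta)\ge0$ for all $s<q^*(\theta)$. Let $\underline W\le0$ be the infimum of $\mathbb E[u(q^*,\theta)-C(q^*)]$ over $\mathcal Q$.

**Theorem 3.5.1.** *Suppose that $C$ is strictly increasing and $v(\bar q,\theta_1)=0$. Restrict the monopolist to $p\ge0$, and define $V$ and $\eta$-optimality accordingly.*

1. *Under every common perception, $V(K)\ge\Pi_1$ and $q_P\in\mathcal Q$ for every scheme.*
2. *For every $q^*\in\mathcal Q$, $\pi^*\ge\Pi_1$ and $\varepsilon>0$, there are $\eta>0$ and a common perception with $V(K)<\infty$ under which every $\eta$-optimal scheme satisfies $\mathbb E|q_P-q^*|+|\pi(P)-\pi^*|\le\varepsilon$.*

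*Hence the pairs attainable with common perceptions are exactly those with $\pi\ge\Pi_1$ and $\underline W\le\pi+S\le W^*$.*

**Proof:** Appendix A.3.5.1. ∎

This set contains $\mathcal T_1$, and aggregate consumption can approach any level between zero and satiation. In the construction, almost all revenue comes from a small group of heavy users who suffer large losses. The firm keeps its other prices low because a noticeable increase would stop these users before they reach the overage charge. We leave open which pairs are attainable with perceptions that are both common and safe.

## A Appendix

Two proofs use the following device. For any nonempty countable set $I$ there is a Borel map $\iota:[0,\bar q]\to I$ that takes every value on a set of positive measure in every interval. To build it, enumerate the pairs formed by a rational interval and an element of $I$. For each pair, assign the element to a nowhere dense compact subset of the interval that has positive measure and avoids the earlier subsets. Give all remaining points one fixed value. We call $\iota$ a *dense labelling*.

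### A.3.2.1 Proof of Proposition 3.2.1

We first show that the supremum defining $\Pi_\rho$ can be restricted to $c\le p\le L$. Replacing $p$ by $p\wedge L$ does not lower $J_\rho$, because $G_\rho(p,s)=0$ when $p(s)>L$.

Next let $p_1=\max\{p,c\}$. Take $s$ with $p(s)>c(s)$, a type counted in $G_\rho(p,s)$, and $t\le s$. Recall that $c$ is nondecreasing. If $p(t)\ge c(t)$, then $p_1^\rho(t)=p^\rho(t)\le v(t,\theta)$. Otherwise $p_1(t)=c(t)<p_1(s)$, and
$$p_1^\rho(t)\le p_1^\rho(s)=p^\rho(s)\le v(s,\theta)\le v(t,\theta).$$
So the type is counted in $G_\rho(p_1,s)$, and $J_\rho(p_1)\ge J_\rho(p)$.

*Part 1.* Since $\tilde p_\theta\le p^\rho$, every type counted in $G_\rho(p,s)$ has $q_P\ge s$. Hence $\pi(P)\ge J_\rho(p)$ whenever $p\ge c$.

*Part 3.* Under correct perception, $\pi(P)\le J_0(p)$, with equality if $p\ge c$. The integrand of $J_0(p)$ is at most the maximum in the statement. The function $(t-\vartheta(s))(1-F(t))$ is continuous and has strictly increasing differences, so it has a nondecreasing, right-continuous maximizer $t(s)$. The marginal price $t(s)+h'(s)$ attains the bound.

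For $\rho=1$, replacing $p$ by its running supremum leaves $G_1$ unchanged and does not lower the margin. For nondecreasing $p$ we have
$$J_1(p)=J_0(p)=\int_0^{\bar q}(p-c)^+\big(1-F(p-h')\big)\,ds .$$
So $\Pi_1$ is the supremum of profit over convex schemes. It is attained, by Helly's selection theorem and dominated convergence.

*Part 2.* Monotonicity is clear. Let $\rho'<\rho$, $|p|\le L$ and $k=2L(\rho-\rho')$. Then $(p-k)^\rho\le p^{\rho'}$, so $J_\rho(p-k)\ge J_{\rho'}(p)-k\bar q$. This gives the Lipschitz bound. A small constant markup over $c$ shows that $\Pi_1>0$. Finally, since $F$ has no atoms,
$$\max_{t\in\Theta}(t-\vartheta(s))(1-F(t))<\mathbb E(\theta-\vartheta(s))^+$$
whenever $\vartheta(s)<\theta_1$, and both sides vanish otherwise. Hence $\Pi_0<W^*$. ∎

### A.3.3.1 Proof of Theorem 3.3.1

**Step 1: constants.** Enlarge $L$ so that it also bounds $|p^*|$. By continuity of the floor, choose $\beta\in[0,\rho)$ with $\Delta=\pi^*-\Pi_\beta>0$. Let $\gamma=\rho\wedge\frac12$. Choose $H>3L$ so large that
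$$\lambda_0=\frac{2L+1}{H-3L}\quad\text{satisfies}\quad\lambda_0<1\quad\text{and}\quad3L\bar q\lambda_0\le\Delta/2 .$$
Let $0<a<1\wedge\bar q$ be small, and put $b=\gamma a$. By strict concavity,
$$\xi=b\left[\frac{h(b)}b-\frac{h(a)-h(b)}{a-b}\right]>0 .$$
Finally choose $R$ with
$$R>\frac{8HL}a,\qquad R>\frac{2H\bar q(3L+\xi)}{\xi},\qquad\frac{1-\beta}{1+2H/R}\ge1-\rho.\tag{A.1}$$
The constants in the terms $O(a)$ below do not depend on $a$, $R$, the scheme or the type.

Shift the plan by $a$. For $s\ge a$, define
$$\hat p(s)=p^*(s-a)-La,\qquad\hat q(\theta)=(q^*(\theta)+a)\wedge\bar q,\qquad m_\theta(s)=v(s,\theta)+H\,\mathbf 1\{s\ge\hat q(\theta)\}.$$
Then $|\hat p|\le2L$, and
$$\int_a^q(\hat p-m_\theta)\,ds\le0\qquad\text{for all }q\in[a,\bar q].\tag{A.2}$$
For $q\le\hat q(\theta)$, this follows from (3.3.1) and $v(s-a,\theta)-La\le v(s,\theta)$. Beyond $\hat q(\theta)$, the integrand is at most $3L-H<0$.

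**Step 2: the perception.** Let $U_-$ and $U_+$ be the uniform distributions on $[0,b)$ and $[b,a)$. Let $\iota$ be a dense labelling by the rationals in $[a,\infty)$, and put $\sigma(s)=s\wedge\iota(s)$. For $s\ge a$, define the following functions of $(\theta,s)$:
$$d=m_\theta(s)-(1-\beta)\hat p(s)-\beta\hat p(\sigma(s)),\qquad\alpha_+=\frac{(a-b)d^+}R,\qquad\alpha_-=\frac{b\,d^-}R,\qquad\alpha=\alpha_++\alpha_- .$$
They satisfy $|d|\le2H$ and $\alpha\le2H/R$. Set
$$K_{\theta,s}=\begin{cases}\delta_s,&s<b,\\[2pt](1-\gamma)\delta_s+\gamma U_-,&b\le s<a,\\[4pt]\dfrac{(1-\beta)\delta_s+\beta\delta_{\sigma(s)}+\alpha_+U_++\alpha_-U_-}{1+\alpha},&s\ge a.\end{cases}$$
By (A.1), the bias is at most $\rho$. (If $\pi^*>\Pi_0$, one can take $\beta=0$, and the labelling plays no role.) For every scheme and every $s\ge a$,
$$(1+\alpha)\tilde p_\theta(s)=(1-\beta)p(s)+\beta p(\sigma(s))-\frac{P(b)}R\,d+\frac{P(a)}R\,d^+.\tag{A.3}$$

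**Step 3: the initial range.** Fix any scheme $P$ and any type, and suppress $\theta$ in $u$ and $v$. If $q\le b\wedge q_P$, then $p\le v$ on $[0,q)$, so $P(q)\le u(q)$.

Now let $b<q\le a\wedge q_P$ and $\tau=(q-b)/(a-b)$. On $[b,q)$ we have $(1-\gamma)p(s)+P(b)/a\le v(s)$. Integrating, and using $P(b)\le u(b)$, gives
$$P(q)\le(1-\tau)P(b)+\frac{u(q)-u(b)}{1-\gamma}\le u(q)-\tau b\left[\frac{h(b)}b-\frac{h(q)-h(b)}{q-b}\right]\le u(q).$$
So types with $q_P\le a$ suffer no loss. For types with $q_P>a$, we obtain
$$P(b)\le L,\qquad P(a)\le u(a)-\xi.\tag{A.4}$$

**Step 4: later units, and safety.** Define the following objects, which depend on the scheme but not on the type:
$$\lambda=\frac{P(b)^-}R\ge0,\qquad e=\frac{2H}R\big(2L+P(a)^-\big),\qquad z=p-\lambda\hat p-e\quad\text{on }[a,\bar q).$$
Suppose $a\le s<q_P$. Insert $\tilde p_\theta(s)\le v(s)$ in (A.3), and use $\alpha|v|\le2HL/R$ and $P(b)^+\le L$. This gives
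$$(1-\beta)z(s)+\beta z(\sigma(s))\le v(s)-\lambda m_\theta(s).$$
Fix a rational $r\ge a$, and apply this inequality at points $s_n\downarrow s$ with $\iota(s_n)=r$. Since $z$ and $m_\theta$ are right-continuous, it holds at $s$ with $s\wedge r$ in place of $\sigma(s)$. Letting $r\downarrow t$, we obtain
$$(1-\beta)z(s)+\beta z(t)\le v(s)-\lambda m_\theta(s)\qquad\text{for }a\le t\le s<q_P.\tag{A.5}$$

By (A.1), the map $n\mapsto n+2H\bar q(2L+n^-)/R$ is increasing, and its value at $n=u(a)-\xi$ is at most $u(a)$. So (A.4) gives $P(a)+e\bar q\le u(a)$. Hence, for every type with $q_P>a$,
$$P(q_P)\le u(a)+\int_a^{q_P}(\lambda\hat p+z)\,ds.\tag{A.6}$$
Using (A.5) with $t=s$, and then (A.2),
$$P(q_P)\le u(q_P)+\lambda\int_a^{q_P}(\hat p-m_\theta)\,ds\le u(q_P).$$
Thus $K$ is safe, and $V(K)\le W^*$.

**Step 5: a scheme that earns the planned profit.** Let $P^\circ$ have marginal price
$$-\frac Rb\ \text{ on }[0,b),\qquad\frac R{a-b}-3L\ \text{ on }[b,a),\qquad\hat p-a\ \text{ on }[a,\bar q).$$
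On the first two intervals the perceived prices are $-R/b$ and $-3L(1-\gamma)$. Both are below $-L$. Also $P^\circ(b)=-R$ and $|P^\circ(a)|\le3L$. So, for $s\ge a$, (A.3) gives
$$\Big|(1+\alpha)\big(\tilde p_\theta(s)-v(s)\big)-H\,\mathbf 1\{s\ge\hat q\}+a\Big|\le\frac{8HL}R<a .$$
Since $H>2a$, the perceived price is strictly below $v$ before $\hat q(\theta)$ and strictly above it from $\hat q(\theta)$ on. Therefore $q_{P^\circ}=\hat q$, and
$$\pi(P^\circ)=\pi^*+O(a).\tag{A.7}$$

**Step 6: an upper bound for every scheme.** Write $q=q_P(\theta)$ and $N=P(q)-C(q)$. If $q\le a$, Step 3 gives $N\le2La$. If $q>a$, (A.6) gives
$$N\le2La+\int_a^q(\lambda\hat p+z-c)\,ds.\tag{A.8}$$

If $\lambda<1$, put $x=z/(1-\lambda)$, so that the integrand equals $\lambda(\hat p-c)+(1-\lambda)(x-c)$. Let $Y=\int_a^q(x-c)^+ds$ when $\lambda<1$ and $q>a$, and let $Y=0$ otherwise. Since $m_\theta\ge v$, (A.5) gives
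$$(1-\beta)x(s)+\beta x(t)\le v(s)\qquad\text{for }a\le t\le s<q .$$
Extend $x$ to $[0,a)$ by a constant below both $-L$ and $\inf x$. Then every type with $q>s\ge a$ is counted in $G_\beta(x,s)$. Hence, for every $\lambda$,
$$0\le Y\le2L\bar q,\qquad\mathbb EY\le\Pi_\beta=\pi^*-\Delta.\tag{A.9}$$

*Case $\lambda\le\lambda_0$.* By (A.8) and (A.9),
$$\pi(P)\le2La+3L\bar q\lambda_0+\Pi_\beta\le\pi^*-\Delta/2+2La.\tag{A.10}$$

*Case $\lambda>\lambda_0$.* Put $\mu=\lambda\wedge1$ and $q'=q\wedge\hat q$, and suppose first that $q>a$. On $[q',q)$, (A.5) bounds the integrand in (A.8) by
$$v-c+\lambda(\hat p-v-H)\le2L-\lambda_0(H-3L)=-1 .$$
The integral over $[a,q')$ is at most $\mu\int_a^{q'}(\hat p-c)\,ds+(1-\mu)Y$. For $\lambda<1$, this follows from the decomposition above. For $\lambda\ge1$, (A.5) gives $\lambda\hat p+z\le\hat p+(\lambda-1)(\hat p-v)$ on this interval, and (A.2) applies.

Since $|\hat q-q^*|\le a$, we have $\int_a^{q'}(\hat p-c)\,ds=M(q\wedge q^*)+O(a)$. Therefore
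$$N\le\mu M(q\wedge q^*)+(1-\mu)Y-(q-q^*)^++O(a).\tag{A.11}$$
This also holds when $q\le a$, because $M\ge0$. Taking expectations,
$$\pi(P)\le\pi^*-(1-\mu)\Delta-\mu\,\mathbb E\big[M(q^*)-M(q\wedge q^*)\big]-\mathbb E(q-q^*)^++O(a).\tag{A.12}$$
The three subtracted terms are nonnegative.

**Step 7: conclusion.** By (A.7), (A.10) and (A.12), $V(K)=\pi^*+O(a)$. Put $\eta=V(K)-\pi(P^\circ)+a$. Then $0<\eta=O(a)$, and $P^\circ$ is $\eta$-optimal.

Every $\eta$-optimal scheme earns at least $\pi^*-O(a)$. For small $a$, (A.10) forces $\lambda>\lambda_0$. Then (A.12) gives
$$1-\mu=O(a),\qquad\mathbb E\big[M(q^*)-M(q\wedge q^*)\big]=O(a),\qquad\mathbb E(q-q^*)^+=O(a).$$
The function $M$ has a uniformly continuous inverse. So $\mathbb E|q-q^*|\to0$ as $a\to0$, uniformly over these schemes.

Finally, (A.9) and (A.11) give $N\le M(q^*)+O(a)$ for every type, while $\mathbb EN\ge\mathbb EM(q^*)-O(a)$. Hence $\mathbb E|N-M(q^*)|=O(a)$. Since $P(q)=N+C(q)$ and $C$ is Lipschitz, payments converge in mean as well. Taking $a$ small enough proves the theorem. ∎

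### A.3.3.2 Proof of Theorem 3.3.2

Under a safe perception with bias at most $\rho$, every $\eta$-optimal scheme satisfies $CS\ge0$, $\pi+CS\le W^*$ and $\pi\ge\Pi_\rho-\eta$. The number $\eta$ in Definition 3.1.2 can always be reduced, so every attainable pair lies in $\mathcal T_\rho$.

Conversely, take $(\pi^*,S^*)\in\mathcal T_\rho$ with $\pi^*>\Pi_\rho$, and put $W=\pi^*+S^*\in(0,W^*]$. Since $F$ is continuous, there is a cutoff $\hat\theta$ such that
$$q^*(\theta)=q^e(\theta)\,\mathbf 1\{\theta\ge\hat\theta\}$$
generates welfare $W$. Define
$$M_0(s)=s\max\{\vartheta(s),\hat\theta\}+h(s)-C(s).$$
Its right derivative is $\hat\theta-\vartheta(s)$ where $\vartheta(s)<\hat\theta$, and $s\vartheta'(s)$ elsewhere. This derivative is bounded and right-continuous, and $M_0$ increases strictly from $M_0(0)=0$.

If $0<s\le q^*(\theta)$, then $\max\{\vartheta(s),\hat\theta\}\le\theta$, with equality at $s=q^*(\theta)$. So $M_0(s)\le u(s,\theta)-C(s)$, again with equality at $s=q^*(\theta)$. It follows that $q^*$ and $P^*=C+(\pi^*/W)M_0$ form a plan with profit $\pi^*$ and consumer surplus $S^*$. By Theorem 3.3.1, the pair is attainable.

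Because $\Pi_\rho<W^*$, such pairs are dense in $\mathcal T_\rho$, and the attainable set is closed. ∎

### A.3.4.1 Proof of Corollary 3.4.1

Part 1 follows from the bounds $\Pi_\rho\le V\le W^*$ and the attainability of the vertices of $\mathcal T_\rho$.

For part 2, take an optimal scheme under correct perception, with consumer surplus $S_0\ge0$. It attains the pointwise maximum in Proposition 3.2.1 almost everywhere. So $p(s)>c(s)$ for almost all $s$ with $\theta_0<\vartheta(s)<\theta_1$, and a positive mass of types who value such a unit above its cost do not buy it. Hence $\ell=W^*-\Pi_0-S_0>0$. The pair $(\Pi_0+\ell/2,\,S_0+\ell/2)$ lies in $\mathcal T_\rho$.

For part 3, Proposition 3.2.1 and part 1 show that the infimum of $V$ over all perceptions is $\Pi_1$. By part 3 of that proposition, $\Pi_1=\Pi_0$ exactly when a convex scheme is optimal under correct perception. ∎

### A.3.5.1 Proof of Theorem 3.5.1

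Under a common perception $q_P$ is nondecreasing, and nonnegative perceived prices stop consumption at or before satiation. Since $c\ge0$, the schemes in Proposition 3.2.1 remain available. This proves part 1.

The last assertion follows from parts 1 and 2. Indeed, $\mathcal Q$ is convex and contains $q^e$, so its welfare levels form an interval with endpoints $\underline W$ and $W^*$.

For part 2, we may assume by approximation that $\pi^*>\Pi_1$ and that $q^*\le s_0$ for some $s_0\in(0,\bar q)$. Below, $a\to0$, and the terms $o(1)$ are uniform over schemes.

**Step 1: the perception.** Put $Z=a^{-1/3}$, $b=\bar q-a$ and $\theta_b=-h'(b)$. Then $0<\theta_1-\theta_b=v(b,\theta_1)\le La$. Take $a$ small enough that $2a<s_0<b$ and $Z>2L$. For $s<b$, define
$$T(s)=\theta_b\wedge\inf\{\theta:q^*(\theta)>s\},\qquad g(s)=T(s)+h'(s),\qquad w(s)=g(s)/Z,$$
with $\inf\emptyset=+\infty$. Since $q^*\in\mathcal Q$, we have $0\le g\le L$. Let
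$$\Gamma=\sup_{y\ge0}\int_b^{\bar q}y(s)\Pr\{y(t)\le v(t,\theta)\text{ for all }t\in[b,s]\}\,ds,$$
where $y$ is bounded and right-continuous. Then $0<\Gamma\le La^2$. Put $R=\pi^*+\mathbb EC(q^*)$ and $\omega=\Gamma/R$, so that $0<\omega<1$ for small $a$.

Let $A=[a,2a)$ and $B=[0,b)\setminus A$. Let $(\iota_1,\iota_2)$ be a dense labelling by the rational points of $A\times B$. Define
$$K_s=\begin{cases}Z^{-2}\delta_s+(1-Z^{-2})\delta_0,&s<2a,\\ w(s)\delta_{\iota_1(s)}+(1-w(s))\delta_{s\wedge\iota_2(s)},&2a\le s<b,\\ \omega\delta_s+(1-\omega)\delta_0,&s\ge b.\end{cases}$$

**Step 2: a lower bound.** Charge $0$ on $B$, $Z$ on $A$, and $y/\omega$ on $[b,\bar q)$, where $y$ achieves at least $(1-a)\Gamma$. The perceived price is at most $1/Z$ on $[0,2a)$. It equals $g$ on $[2a,b)$ and $y$ afterwards.

For small $a$, all types $\theta\ge\theta_b$ reach $b$. They include every type counted in the definition of $\Gamma$, so revenue is at least $(1-a)R$. Their mass is $o(1)$.

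A type $\theta<\theta_b$ has $T(s)>\theta$ whenever $s$ exceeds the right limit $q^*(\theta+)$. He therefore consumes at most $\max\{2a,q^*(\theta+)\}$. Since $q^*(\theta+)=q^*(\theta)$ almost surely, expected cost is at most $\mathbb EC(q^*)+o(1)$. Thus $V(K)\ge\pi^*-o(1)$.

**Step 3: an upper bound.** Take any $p\ge0$. Each unit sold in $[0,2a)$ has a price of at most $LZ^2$, so these units yield revenue of at most $2La^{1/3}$. The definition of $\Gamma$, applied to $y=\omega p$, shows that units beyond $b$ yield at most $R$. The labelling argument used for (A.5), together with $p\ge0$, gives
$$(1-L/Z)\,p(t)\le v(s,\theta)\qquad\text{for }t\in B,\ t\le s,\ 2a\le s<b\wedge q_P(\theta).\tag{A.13}$$

*Case $q_P(\theta_1)\le b$.* Nobody consumes beyond $b$. Let $x=-L$ on $[0,2a)$ and $x=(1-L/Z)p$ afterwards. By (A.13), every type with $q_P>s\ge2a$ is counted in $G_1(x,s)$, and $p(s)-x(s)=o(1)$ at such units. Hence $\pi(P)\le\Pi_1+o(1)$.

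*Case $q_P(\theta_1)>b$.* Letting $s\uparrow b$ in (A.13) gives $\sup_Bp=o(1)$. Next fix a rational $r\in A$, and take $s_n\downarrow s_0$ with $\iota_1(s_n)=r$. Then $w(s_n)p(r)\le v(s_n,\theta_1)$ and $g(s_n)=v(s_n,\theta_b)$. By right-continuity of $p$,
$$\sup_Ap\le Z\,\frac{v(s_0,\theta_1)}{v(s_0,\theta_b)}=Z(1+o(1)).$$
So the perceived price on $[0,b)$ is at most $g+\zeta$, for some $0<\zeta=o(1)$ that does not depend on the scheme.

If $\theta\ge\theta_0+\zeta$ and $s<q^*(\theta-\zeta)$, then $g(s)+\zeta\le v(s,\theta)$. Hence $q_P(\theta)\ge q^*(\theta-\zeta)$. Since $q^*$ is monotone and $F$ is continuous, $\mathbb E(q^*-q_P)^+=o(1)$. Total revenue is at most $R+o(1)$, so
$$\pi(P)\le\pi^*-\mathbb E\big(C(q_P)-C(q^*)\big)^++o(1).\tag{A.14}$$

**Step 4: conclusion.** Steps 2 and 3 give $V(K)=\pi^*+o(1)$. Take $\eta=a$. Since $\pi^*>\Pi_1$, every $\eta$-optimal scheme falls in the second case when $a$ is small. By (A.14), $\mathbb E(C(q_P)-C(q^*))^+=o(1)$. As $C$ is continuous and strictly increasing, $\mathbb E(q_P-q^*)^+=o(1)$. Therefore $\mathbb E|q_P-q^*|+|\pi(P)-\pi^*|=o(1)$. ∎
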